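# How Distribution Free Is the Eigenvalue Adjustment? Sharp Bias Bounds for the Cross Gram Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalue adjustment of Tong et al. (2023) divides each two-sample kernel statistic by the nuclear norm of the Gram block between the two samples. This norm stands in for the null mean, which is a trace. We ask how much of the trace it misses, and determine the answer for every trace class kernel, every pair of distributions and all sample sizes of at least two. The bias is at most an explicit integral of ridge leverage scores, and at least a fraction of it that increases from 2/9 to 1/4 with the sample size. The constants 1 and 1/4 cannot be improved. This yields a necessary and sufficient condition for the normalizer to be consistent. For the Gaussian kernel in high dimensions, the adjusted statistic has a distribution dependent limit, and the adjustment can enlarge the imbalance it is meant to remove. The same bounds give the bias of the plug-in Bures–Wasserstein distance under second moments alone.

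## 1. Introduction

Kernel methods for domain generalization combine many discrepancies between pairs of domains and classes. A pair whose discrepancy is large merely because of its sampling noise can dominate the learned features. Tong et al. (2023) therefore rescale each squared maximum mean discrepancy (MMD, Gretton et al., 2012) by an estimate of its null mean.

That mean is the trace of a covariance operator. For the Gram matrix of one sample, the trace equals the nuclear norm. However, Definitions 3 and 4 of Tong et al. use the nuclear norm of the rectangular block *between* two samples, which contains no diagonal entry of the Gram matrix. We ask how far this normalizer is from its target, and when it equalizes the null means.

The normalizer is known to be the fidelity of two empirical covariance operators (Bhatia et al., 2019; Zhang et al., 2020). The closest earlier work thus concerns the Bures–Wasserstein distance and the Fréchet inception distance, whose bias was documented by Bińkowski et al. (2018) and Chong & Forsyth (2020). Chen et al. (2026) proved that the worst-case plug-in bias has order $p^2/n$ for $p$-dimensional Gaussians with bounded covariances, one of them known. For normalized kernels with eigenvalues of order $l^{-\alpha}$, Castellanos et al. (2025) bounded the distance between the empirical and population operators at rate $n^{-1/4+1/(4\alpha)}$. Bach (2022) used integrated squared leverage scores in an upper bound for kernel entropy estimation. These results do not determine the bias for a given pair of general distributions.

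We give upper and lower bounds that match for each pair, without boundedness, eigenvalue decay or higher moment conditions. They refine the Gaussian result to every pair of covariances, with both sampled and in any dimension. They also double the exponent of Castellanos et al., and the new exponent is optimal. One step of independent interest is that the Jensen gaps of the fidelity in its two arguments are subadditive.

Section 2 defines the normalizer and the functional that governs it. Section 3 states the bias bound, and Section 4 applies it to the eigenvalue adjustment. Section 5 works out examples and Section 6 concludes. The proofs are in the supplementary materials (SM) that follow.

## 2. Unified framework of the normalizer

We write $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite (PSD) order. Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be independent, with $n,m\ge2$ and $N=\min(n,m)$.

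### 2.1. Cross Gram block

**Assumption 1.** The real kernel $k\in L^2(P\otimes Q)$ has a singular value decomposition
$$k(x,y)=\sum_l s_lu_l(x)v_l(y),\qquad 0<\tau:=\sum_l s_l<\infty,$$
where $s_1\ge s_2\ge\dots>0$, and $\{u_l\}$ and $\{v_l\}$ are orthonormal in $L^2(P)$ and $L^2(Q)$.

**Definition 1** (normalizer and bias). With $K=[k(X_i,Y_j)]\in\mathbb R^{n\times m}$,
$$\hat\tau=\|K\|_*/\sqrt{nm},\qquad b=\tau-E\hat\tau .$$

Thus $\hat\tau$ is $\tau$ computed under the two empirical measures. We also allow $m=\infty$, meaning that $Q$ itself is used.

Suppose $k(x,y)=\langle\phi(x),\phi(y)\rangle$ for a feature map into a separable Hilbert space that is square integrable under $P$ and $Q$. Let $C_P=E\,\phi(X)\otimes\phi(X)$, with empirical version $\hat C_P$. The fidelity and the squared Bures–Wasserstein distance are
$$F(A,B)=\|A^{1/2}B^{1/2}\|_*,\qquad d^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2F(A,B).$$
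Polar decomposition gives $\tau=F(C_P,C_Q)<\infty$ and $\hat\tau=F(\hat C_P,\hat C_Q)$. The empirical traces are unbiased, so
$$E\,d^2(\hat C_P,\hat C_Q)-d^2(C_P,C_Q)=2b. \tag{1}$$

In the eigenvalue adjustment under the null hypothesis $P=Q$, the kernel $k$ is centered at $P$. Then
$$V=\frac{nm}{n+m}\widehat{\mathrm{MMD}}_b^2$$
has mean $\tau=\operatorname{tr}C_P$, where $\widehat{\mathrm{MMD}}_b^2$ is the squared distance between the two sample feature means. A summand in equation (13) of Tong et al. equals $T/\sqrt{nm}$, where $T=V/\hat\tau$. We set aside the known factor $\sqrt{nm}$ and study $T$.

### 2.2. Leverage deficit

For $t>0$, define the ridge leverage score (cf. Alaoui & Mahoney, 2015)
$$\ell_t(x)=\sum_l f_l(t)u_l(x)^2,\qquad f_l(t)=\frac{s_l^2}{s_l^2+t^2}.$$
Since $\int_0^\infty f_l=\pi s_l/2$, the measure $\frac{2}{\pi\tau}\ell_t(x)\,dt\,P(dx)$ has total mass one.

**Definition 2** (leverage dimension and deficit). The leverage dimension $D_P$ is the random variable $\ell_t(x)$ under this measure. The leverage deficit is
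$$\Lambda_P(n)=\tau\Big\{1-E\frac{\sqrt{n(n-1)}}{n-1+D_P}\Big\}
=\tau-\frac2\pi\int_0^\infty E\,\frac{\sqrt{n(n-1)}\,\ell_t(X)}{n-1+\ell_t(X)}\,dt. \tag{2}$$
Define $D_Q$ and $\Lambda_Q(m)$ in the same way from $\{v_l\}$, and put $\Lambda_Q(\infty)=0$.

The law of $D_P$ does not depend on the sample sizes. It plays the role of a random effective dimension.

## 3. Bias bound

### 3.1. Matching upper and lower bounds

**Theorem 1.** *Let $c_n=\frac14\{1-(2n-1)^{-2}\}$, so that $2/9\le c_n\le1/4$. Under Assumption 1,*
$$c_n\Lambda_P(n)+c_m\Lambda_Q(m)\ \le\ \tau-E\hat\tau\ \le\ \Lambda_P(n)+\Lambda_Q(m). \tag{3}$$
*Both deficits are nonnegative, and $E(\hat\tau-\tau)^2\le2\tau b$. The factor one in the upper bound cannot be lowered for any $n$ and $m$, and the limit $1/4$ of $c_n$ cannot be raised.*

There is no remainder term in (3). The laws of two scalar variables determine the bias within a factor 4.5 at every sample size, including sample sizes far below the dimension.

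The upper bound separates the two samples through the following inequality.

**Proposition 1.** *Let $A$ and $B$ be independent integrable random PSD matrices with means $\bar A$ and $\bar B$. Then*
$$F(\bar A,\bar B)-EF(A,B)\le\{F(\bar A,\bar B)-EF(A,\bar B)\}+\{F(\bar A,\bar B)-EF(\bar A,B)\}.$$

For scalars, this says that the product of two Jensen gaps is nonnegative. Matrices admit no such factorization. We show instead that the negative second derivative of $F$ in one argument is concave in the other.

### 3.2. Spectral rates

**Corollary 1.** *Under Assumption 1, the following hold.*

1. *For all $P$ and $Q$, $\ b\ge\frac1{40}\sum_l s_l\min\{1,(l-1)/N\}$.*
2. *If $Eu_l^4\le\beta$ and $Ev_l^4\le\beta$ for all $l$, then $b\le8\beta\sum_l s_l\min(1,l/N)$.*
3. *If $P=Q$ and $k(x,y)=\langle\phi(x),\phi(y)\rangle$ with $\|\phi\|^2\le\kappa$, then $\Lambda_P(n)\le\sum_l\min(s_l,\kappa/n)$.*
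4. *As $n\to\infty$, $n\Lambda_P(n)\to\Omega_P-\tau/2$, where*
$$\Omega_P=\sum_{l,l'}\frac{s_ls_{l'}}{s_l+s_{l'}}E\,u_l^2u_{l'}^2\in(0,\infty].$$
*Hence, for $n=m$, the bias is $O(1/n)$ if and only if $\Omega_P+\Omega_Q<\infty$.*

With $m=\infty$, part 3 and (1) give
$$E\,d^2(\hat C_P,C_P)\le2\sum_l\min(s_l,\kappa/n). \tag{4}$$
For $s_l=O(l^{-\alpha})$ with $\alpha>1$, the distance therefore converges at rate $n^{-1/2+1/(2\alpha)}$. For exponential decay the rate is $(\log n/n)^{1/2}$. The corresponding rates of Castellanos et al. (2025) are $n^{-1/4+1/(4\alpha)}$ and $(\log n)^{3/4}n^{-1/4}$. Section 5.1 shows that both new rates are attained.

**Corollary 2.** *Let $P$ and $Q$ be centered Gaussian measures on a separable Hilbert space, and let $k$ be the inner product. The $s_l$ are then the nonzero singular values of $C_P^{1/2}C_Q^{1/2}$, and*
$$\frac1{48}\sum_l s_l\min(1,l/N)\ \le\ b\ \le\ 24\sum_l s_l\min(1,l/N).$$

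Maximizing over $C_P,C_Q\preceq I_p$ with $p\le n$ and $m=\infty$ recovers the order $p^2/n$ of Chen et al. (2026). By part 1 of Corollary 1, no distributions with the same second moments have a smaller order of bias, apart from the single term $s_1/N$.

## 4. Calibration of the eigenvalue adjustment

We now let the kernel and the distributions vary with the sample sizes.

**Corollary 3.** *Along any sequence satisfying Assumption 1 with finite $n,m\to\infty$, we have $\hat\tau/\tau\to1$ in probability if and only if $D_P/n\to0$ and $D_Q/m\to0$ in probability.*

The condition holds for a fixed kernel and fixed distributions, which justifies the normalizer of Tong et al. in that setting. It can fail when the dimension grows. We use the factor model of their Assumption 1, with independent coordinates.

**Assumption 2.** Fix an integer $j\ge0$. Let $P=Q$ be the law of $\Gamma U+\eta\in\mathbb R^p$. The coordinates of $U$ are independent, with mean zero, variance one and uniformly bounded moments of order $\max(4,2j+2)$. The matrix $\Sigma=\Gamma\Gamma^T$ has bounded operator norm. The kernel $k$ is $\exp(-\|x-y\|^2/h)$ centered at $P$, where $h\asymp p$ is deterministic and $2\operatorname{tr}\Sigma/h\to\theta\in(0,\infty)$.

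**Theorem 2.** *Under Assumption 2, let $p\to\infty$ with $N/p^j\to\infty$ and $N/p^{j+1}\to0$. Then, in probability,*
$$V\to1-e^{-\theta},\qquad \hat\tau\to e^{-\theta}\sum_{i=1}^j\frac{\theta^i}{i!},\qquad
T\to\frac{e^\theta-1}{\sum_{i=1}^j\theta^i/i!},$$
*where the last limit is $+\infty$ for $j=0$.*

The numerator sees every polynomial degree of the kernel, while the cross block sees only the degrees up to $j$. Such separation by degree is familiar from El Karoui (2010) and Ghorbani et al. (2021). Here Corollary 1 controls the low degrees without any analysis of their eigenfunctions.

Theorem 2 also holds if the feature mean $\mu$ used for centering is replaced by the pooled sample mean $\hat\mu$ of the pair. This adds to $K$ two matrices of rank at most one with entries bounded by $2\|\hat\mu-\mu\|$. Hence $\hat\tau$ changes by at most $4\|\hat\mu-\mu\|=O_p(N^{-1/2})$.

## 5. Case studies

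### 5.1. Extremal distributions

*The upper constant.* Take $k(x,y)=xy$ and $Y\equiv1$. Let $X=\varepsilon^{-1/2}$ with probability $\varepsilon$, and $X=0$ otherwise. Then $\tau=1$, $\Lambda_P\le1$, and $\Lambda_Q=0$ by (A.1) in the SM. Since $E\hat\tau\le\sqrt{n\varepsilon}$, the ratio $b/(\Lambda_P+\Lambda_Q)$ tends to one as $\varepsilon\to0$.

*The lower constant.* Take $k(x,y)=xy$, $P=Q=\mathcal N(0,1)$ and $n=m$. Since $E\sqrt{\chi_n^2/n}=1-1/(4n)+O(n^{-2})$, we have $nb\to1/2$. Part 4 of Corollary 1 gives $n(\Lambda_P+\Lambda_Q)\to2$, so the ratio tends to $1/4$.

*The rate in (4).* Take $k(x,y)=1\{x=y\}$ and $P=Q=(p_l)$ on the positive integers, so that $s_l=p_l$. Evaluating (2) and using $1-\sqrt y\ge(1-y)/2$ gives
$$\Lambda_P(n)=\sum_lp_l\Big\{1-\sqrt{\frac{np_l}{(n-1)p_l+1}}\Big\}\ge\frac14\sum_l(1-p_l)\min(p_l,1/n).$$
By Theorem 1, the order in (4) is attained for every spectrum of unit sum with $s_1$ bounded away from one.

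### 5.2. Unequal variances

Choosing $h$ as the population median of $\|X-Y\|^2$ corresponds to $\theta=1$. A second null pair with four times the covariance and the same bandwidth has $\theta=4$. Table 1 lists the limits, with each pair centered at its own distribution.

*Table 1. Null limits from Theorem 2.*

| Statistic and regime | $\theta=1$ | $\theta=4$ | Ratio |
|---|---|---|---|
| Unadjusted $V$ | 0.63 | 0.98 | 1.55 |
| $T$, $\ p\ll N\ll p^2$ | 1.72 | 13.40 | 7.80 |
| $T$, $\ p^2\ll N\ll p^3$ | 1.15 | 4.47 | 3.90 |
| $T$, $\ p^3\ll N\ll p^4$ | 1.03 | 2.36 | 2.29 |

In all three regimes, the adjustment increases the dominance of the noisier pair.

## 6. Conclusion

The bias of the cross Gram nuclear norm is determined, up to absolute constants, by the two leverage dimensions. The normalizer is consistent exactly when both are negligible relative to the sample sizes.

For calibration there is a simple remedy, which is to keep the trace that motivated the adjustment. The pooled sample variance of the features is unbiased for $\tau$ under the null. For a bounded kernel it is a bounded U-statistic, so its variance is $O(1/(n+m))$ in any dimension. Our results do not address the effect of this change on classification accuracy, and we have not determined the best lower constant in (3) at a fixed sample size.

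## Supplementary Materials

### A. Preliminaries

Direct integration gives
$$\frac2\pi\int_0^\infty f_lf_{l'}\,dt=\frac{s_ls_{l'}}{s_l+s_{l'}},\qquad
\frac2\pi\int_0^\infty\frac{\sqrt{n(n-1)}\,f_l}{n-1+f_l}\,dt=s_l. \tag{A.1}$$

Let $\hat u_l=\{n^{-1}\sum_iu_l(X_i)^2\}^{1/2}$. Define $\hat v_l$ likewise, with $\hat v_l=1$ if $m=\infty$. The triangle inequality gives
$$\hat\tau\le\sum_ls_l\hat u_l\hat v_l. \tag{A.2}$$
Since $E\hat u_l^2\hat v_l^2=1$, Minkowski's inequality yields $E\hat\tau^2\le\tau^2$. Hence $E(\hat\tau-\tau)^2\le2\tau^2-2\tau E\hat\tau=2\tau b$.

Applying (A.2) to the tail of the series shows that truncating $k$ to rank $r$ changes $E\hat\tau$ by at most $\sum_{l>r}s_l$. The integral in (2) converges monotonically as $r\to\infty$. It therefore suffices to prove (3), and nonnegativity of the deficits, for finite rank $r$. We assume finite rank through Section D.

Put $S=\operatorname{diag}(s_1,\dots,s_r)$ and
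$$a_i=n^{-1/2}\big(\sqrt{s_l}\,u_l(X_i)\big)_{l\le r},\qquad \hat A=\sum_ia_ia_i^T.$$
Define $\hat B$ likewise from the $v_l(Y_j)$, with $\hat B=S$ if $m=\infty$. By polar decomposition, $F(MM^T,M'M'^T)=\|M^TM'\|_*$ for any matrices $M,M'$ with $r$ rows. Consequently $F(MAM^T,B)=F(A,M^TBM)$ for square $M$, and
$$\hat\tau=F(\hat A,\hat B),\qquad E\hat A=E\hat B=S,\qquad 2b=E\,d^2(\hat A,\hat B). \tag{A.3}$$
In these coordinates the two means agree even if $P\ne Q$.

We use the standard facts that, on positive definite matrices, the square root is operator concave and monotone, and the inverse is operator convex and order reversing (Bhatia, 1997, Chapter V).

### B. Proof of Proposition 1

By adding $\varepsilon I$ and using dominated convergence with $F(A,B)\le(\operatorname{tr}A+\operatorname{tr}B)/2$, we may assume that $A$ and $B$ are positive definite.

For fixed positive definite $A_0,B$ and symmetric $\Delta$, let
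$$q_{A_0,\Delta}(B)=-\frac{d^2}{dz^2}F(A_0+z\Delta,B)\Big|_{z=0}.$$
We claim that this is nonnegative and concave in $B$. We have
$$F(A_0+z\Delta,B)=F\big(I+zA_0^{-1/2}\Delta A_0^{-1/2},\,A_0^{1/2}BA_0^{1/2}\big),$$
and the last argument is linear in $B$. So it suffices to treat $A_0=I$.

Let $W=B^{1/2}$. Then $F(I+z\Delta,B)$ is the trace of
$$(W^2+zW\Delta W)^{1/2}=W+zW_1+z^2W_2+O(z^3).$$
Squaring gives $WW_1+W_1W=W\Delta W$ and $WW_2+W_2W=-W_1^2$. In an eigenbasis of $W$ with eigenvalues $w_l$, we get $(W_1)_{ll'}=\Delta_{ll'}w_lw_{l'}/(w_l+w_{l'})$, and so
$$q_{I,\Delta}(B)=-2\operatorname{tr}W_2=\sum_{l,l'}\frac{(W_1)_{ll'}^2}{w_l}
=\frac12\sum_{l,l'}\frac{w_lw_{l'}}{w_l+w_{l'}}\Delta_{ll'}^2 .$$
Minimizing entry by entry, as in the variational formula for parallel sums (Anderson & Duffin, 1969), shows that
$$q_{I,\Delta}(B)=\frac12\min_{M+M'=\Delta}\big\{\operatorname{tr}(M^TB^{1/2}M)+\operatorname{tr}(M'B^{1/2}M'^T)\big\},$$
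where $M,M'$ range over all real square matrices. This expression is independent of the basis. It is a minimum of concave functions of $B$, which proves the claim.

Now apply Taylor's formula along $A_z=\bar A+z(A-\bar A)$. The linear term has mean zero, so for fixed $B$,
$$J(B):=F(\bar A,B)-E_AF(A,B)=E_A\int_0^1(1-z)\,q_{A_z,A-\bar A}(B)\,dz.$$
Thus $J$ is concave, and $EJ(B)\le J(\bar B)$. By independence, this reads
$$EF(\bar A,B)-EF(A,B)\le F(\bar A,\bar B)-EF(A,\bar B),$$
which is the assertion. ∎

### C. The upper bound in Theorem 1

By Proposition 1, (A.3) and symmetry, it suffices to show that $EF(\hat A,S)\ge\tau-\Lambda_P(n)$. We combine exchangeability, operator convexity and the Sherman–Morrison formula, as Mourtada & Rosasco (2022) do for ridge regression.

Let $\rho=\sqrt{1-1/n}$, $w_i=S^{1/2}a_i$ and $M=\sum_iw_iw_i^T$. Then $F(\hat A,S)=\operatorname{tr}M^{1/2}$ and $E(M\mid X_1)=\rho^2S^2+w_1w_1^T$. Use $\sqrt x=\frac2\pi\int_0^\infty x(x+t^2)^{-1}dt$ and the conditional Jensen inequality to obtain
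$$EF(\hat A,S)=\frac{2n}\pi\int_0^\infty E\,w_1^T(M+t^2I)^{-1}w_1\,dt
\ge\frac{2n}\pi\int_0^\infty E\,w_1^T(\rho^2S^2+w_1w_1^T+t^2I)^{-1}w_1\,dt. \tag{C.1}$$
We have $w_1^T(\rho^2S^2+t^2I)^{-1}w_1=\ell_{t/\rho}(X_1)/(n-1)$. By Sherman–Morrison, the last quadratic form in (C.1) equals
$$\frac{\ell_{t/\rho}(X_1)}{n-1+\ell_{t/\rho}(X_1)}.$$
Rescaling $t$ and using $n\rho=\sqrt{n(n-1)}$ identifies the right side of (C.1) with $\tau-\Lambda_P(n)$. ∎

Integrating the right side of (C.1) in $t$ directly also gives
$$\tau-\Lambda_P(n)=nE\,w_1^T(\rho^2S^2+w_1w_1^T)^{-1/2}w_1. \tag{C.2}$$

### D. The lower bound in Theorem 1

We start from a matrix form of the classical comparison between the Hellinger distance and the triangular discrimination. Related quadratic tests appear in Regula & Cheng (2026), for the trace distance in randomness extraction.

**Lemma 1.** *For PSD $A,B$ and symmetric $H$,*
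$$d^2(A,B)\ge\operatorname{tr}H(A-B)-\tfrac12\operatorname{tr}H^2(A+B).$$

*Proof.* Take $M=A^{1/2}$ and $M'=B^{1/2}O$, with $O$ orthogonal and $\operatorname{tr}M^TM'=F(A,B)$. Then $d^2(A,B)=\|M-M'\|_F^2$, and
$$\operatorname{tr}H(A-B)=\langle M-M',H(M+M')\rangle_F\le d^2(A,B)+\tfrac14\|H(M+M')\|_F^2.$$
The last term is at most $\frac12\operatorname{tr}H^2(A+B)$. ∎

We will choose $H$ as a sum of independent terms, one for each observation.

**Step 1: one observation.** Write $a=a_1$ and define
$$R=S^{1/2}\{S^{1/2}(\rho^2S+aa^T)S^{1/2}\}^{-1/2}S^{1/2},\qquad H_1=I-R.$$
The matrix in braces dominates $\rho^2S^2$, so $0\prec R\preceq\rho^{-1}I$. Also $R(\rho^2S+aa^T)R=S$, that is, $aa^T=R^{-1}SR^{-1}-\rho^2S$.

Define a positive measure $\omega$ of mass $\tau$ on $(0,1/\rho]$ by $\int g\,d\omega=E\operatorname{tr}g(R)S$. For bounded $g$, the preceding identity gives
$$E\,a^Tg(R)a=\int g(x)(x^{-2}-\rho^2)\,d\omega. \tag{D.1}$$
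Taking $g=1$ and using $E\|a\|^2=\tau/n$ shows that
$$\int(x^{-2}-1)\,d\omega=0. \tag{D.2}$$
In particular, all integrals below are finite. Put
$$d\nu=(1-x)^2x^{-2}d\omega,\qquad \mathcal I=\int(1+x)\,d\nu=\int(1-x)(x^{-2}-1)\,d\omega.$$
By (C.2) and (D.1),
$$\Lambda_P(n)=nE\,a^TH_1a=n\mathcal I+\int(1-x)\,d\omega. \tag{D.3}$$
We have the identity $(1-x)-\frac12(x^{-2}-1)=-(x+\frac12)(1-x)^2x^{-2}$. Together with (D.2), it gives
$$\Lambda_P(n)=\int\{n-\tfrac12+(n-1)x\}\,d\nu,\qquad\text{so}\qquad 0\le\Lambda_P(n)\le(n-\tfrac12)\mathcal I. \tag{D.4}$$

**Step 2: one sample.** Define $H_i$ from $a_i$ in the same way. Put $\bar H=EH_1$, $\tilde H_i=H_i-\bar H$ and $G=\sum_i\tilde H_i$. These matrices are bounded. Independence and (D.3) give
$$E\operatorname{tr}G\hat A=nE\,a^TH_1a-\operatorname{tr}\bar HS=n\mathcal I. \tag{D.5}$$

For $i\ne i'$, the expectation of $\langle\tilde H_ia_j,\tilde H_{i'}a_j\rangle$ vanishes, because at least one of $i,i'$ differs from $j$. Therefore
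$$E\operatorname{tr}G^2(\hat A+S)=nE\|\tilde H_1a\|^2+(2n-1)\{E\operatorname{tr}H_1^2S-\operatorname{tr}\bar H^2S\}.$$
Next use
$$\|\tilde H_1a\|^2\le\frac{2n-1}{2n-2}\|H_1a\|^2+(2n-1)\|\bar Ha\|^2,\qquad nE\|\bar Ha\|^2=\operatorname{tr}\bar H^2S.$$
The terms in $\bar H$ cancel, and (D.1) yields
$$E\operatorname{tr}G^2(\hat A+S)\le(2n-1)\Big\{\frac{E\|H_1a\|^2}{2\rho^2}+E\operatorname{tr}H_1^2S\Big\}
=\frac{2n-1}{2\rho^2}\int(1+\rho^2x^2)\,d\nu\le\frac{2n-1}{2\rho^2}\,\mathcal I. \tag{D.6}$$
The last step uses $\rho^2x\le1$.

Set $\gamma=2(n-1)/(2n-1)$. Then (D.4)–(D.6) give
$$\gamma E\operatorname{tr}G\hat A-\frac{\gamma^2}2E\operatorname{tr}G^2(\hat A+S)
\ge\frac{n(n-1)}{2n-1}\,\mathcal I\ge2c_n\Lambda_P(n). \tag{D.7}$$

**Step 3: two samples.** Construct $G'$ and $\gamma'$ from the second sample, with $\gamma'G'=0$ if $m=\infty$. Apply Lemma 1 to $\hat A$, $\hat B$ and $H=\gamma G-\gamma'G'$. The pairs $(G,\hat A)$ and $(G',\hat B)$ are independent, and $G,G'$ are centered. Hence
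$$E\operatorname{tr}H(\hat A-\hat B)=\gamma E\operatorname{tr}G\hat A+\gamma'E\operatorname{tr}G'\hat B,$$
$$E\operatorname{tr}H^2(\hat A+\hat B)=\gamma^2E\operatorname{tr}G^2(\hat A+S)+\gamma'^2E\operatorname{tr}G'^2(\hat B+S).$$
By (A.3) and (D.7), $2b\ge2c_n\Lambda_P(n)+2c_m\Lambda_Q(m)$. Together with Sections A and C and the examples of Section 5.1, this proves Theorem 1. ∎

### E. Proofs of the corollaries

**Corollary 1, part 1.** Let $e_t=E\ell_t(X)=\sum_lf_l(t)$. Jensen's inequality in (2), followed by (A.1), gives
$$\Lambda_P(n)\ge\frac2\pi\sum_l\int_0^\infty f_l\cdot\frac{\sqrt{n(n-1)}}{n-1+f_l}\cdot\frac{e_t-f_l}{n-1+e_t}\,dt.$$
All factors are nonnegative, and the middle one is at least $1/\sqrt2$. For $t\le s_l$ we have $e_t-f_l\ge(l-1)/2$, so the last factor is at least
$$\frac{l-1}{2n+l-1}\ge\frac13\min\{1,(l-1)/n\}.$$
Also $\frac2\pi\int_0^{s_l}f_l=s_l/2$. Apply this to the smaller sample and use (3), noting that $\frac29\cdot\frac1{6\sqrt2}>\frac1{40}$.

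**Parts 2–4.** Let $\psi(x)=x^2/(n-1+x)$ and $L_n=\frac2\pi\int_0^\infty E\psi(\ell_t(X))\,dt$. Then $L_n\le\tau$, and (2) becomes
$$\Lambda_P(n)=\tau-\rho^{-1}(\tau-L_n)\le L_n. \tag{E.1}$$
The function $\psi$ is 1-Lipschitz on $[0,\infty)$ and at most $x^2/(n-1)$. Splitting $\ell_t$ after any index $r$ and using (A.1) gives
$$\Lambda_P(n)\le\sum_{l>r}s_l+\frac1{n-1}\sum_{l,l'\le r}\frac{s_ls_{l'}}{s_l+s_{l'}}E\,u_l^2u_{l'}^2.$$

For part 2, the double sum is at most $2\beta\sum_{l\le r}ls_l$. Take $r=n$, use $n-1\ge n/2$ and $\beta\ge1$, and add the corresponding bound for $Q$.

For part 3, take $u_l=s_l^{-1/2}\langle\phi,\varphi_l\rangle$ for orthonormal eigenvectors $\varphi_l$ of $C_P$. Bessel's inequality gives $\sum_ls_lu_l^2\le\kappa$. Since $ss'/(s+s')\le(s+s')/4$, the double sum is at most $\kappa r/2$. Choose $r=\#\{l:s_l>\kappa/n\}$.

For part 4, monotone convergence and (A.1) give $(n-1)L_n\uparrow\Omega_P$. Now use (E.1) and $n(\rho^{-1}-1)\to1/2$. ∎

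**Corollary 2.** The functions $u_l,v_l$ are linear functionals, hence standard normal. The upper bound is part 2 of Corollary 1 with $\beta=3$.

For the lower bound, let $W=\chi_N^2/N$. Then $E(W-1)^2=2/N$ and $E(W-1)^2(W+1)=4/N+8/N^2\le8/N$. The scalar case of Lemma 1, with $H=(W-1)/4$, gives
$$2(1-E\sqrt W)=E(\sqrt W-1)^2\ge\frac1{4N}.$$
By (A.2), $b\ge\tau/(8N)$. Combining this with part 1 of Corollary 1 gives $\sum_ls_l\min(1,l/N)\le40b+\tau/N\le48b$. ∎

**Corollary 3.** If $b/\tau\to0$, the second moment bound in Theorem 1 gives $\hat\tau/\tau\to1$. Conversely, if $\hat\tau/\tau\to1$ in probability, Fatou's lemma and $b\ge0$ give $b/\tau\to0$.

By (3), $b/\tau\to0$ if and only if both deficits are $o(\tau)$. By (2), $\Lambda_P(n)/\tau\to0$ if and only if $E\{1+D_P/(n-1)\}^{-1}\to1$. This is equivalent to $D_P/n\to0$ in probability. The same holds for $Q$. ∎

### F. Proof of Theorem 2

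By translation invariance, take $\eta=0$. Let $X,Y$ be independent with law $P$, and write $z=2\langle X,Y\rangle/h$. The fourth moment bound gives $\operatorname{var}\|X\|^2=O(\operatorname{tr}\Sigma^2)=O(p)$. Hence $2\|X\|^2/h\to\theta$ in probability.

For $q=2j+2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\langle U,w\rangle\|_{L^q}\le C\|w\|$ for every $w$. Apply this conditionally on $Y$, and then to the coordinates of $Y$. We obtain
$$\|\langle X,Y\rangle\|_{L^q}\le C^2(\|\Sigma\|\operatorname{tr}\Sigma)^{1/2},\qquad\text{so}\qquad E|z|^{2j+2}=O(p^{-j-1}).$$

Split the uncentered Gaussian kernel as $g=g_0+g_1$, where
$$g_0(x,y)=e^{-(\|x\|^2+\|y\|^2)/h}\sum_{i=0}^j\frac{(2\langle x,y\rangle/h)^i}{i!}.$$
Let $k_0$ and $k_1$ be the centered versions of $g_0$ and $g_1$, so that $k=k_0+k_1$.

*High degrees.* Since $|z|\le(\|X\|^2+\|Y\|^2)/h$, Taylor's remainder gives $|g_1(X,Y)|\le|z|^{j+1}/(j+1)!$. Centering is an orthogonal projection in $L^2(P\otimes P)$, and an $n\times m$ matrix satisfies $\|\cdot\|_*\le\sqrt N\|\cdot\|_F$. Therefore
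$$E|\hat\tau(k)-\hat\tau(k_0)|\le\sqrt N\,\|k_1\|_{L^2}=O\big(\sqrt{N/p^{j+1}}\big)\to0.$$

*Low degrees.* The kernel $k_0$ is PSD, with diagonal at most 4 and rank at most $\binom{p+j}j$. Theorem 1 and part 3 of Corollary 1 bound its bias by $8\binom{p+j}j/N\to0$. The second moment bound then gives $\hat\tau(k_0)-\tau(k_0)\to0$ in $L^2$; the case $k_0=0$ is trivial. Since $|g_0|\le1$, bounded convergence gives
$$\tau(k_0)=Eg_0(X,X)-Eg_0(X,Y)\to e^{-\theta}\sum_{i=1}^j\frac{\theta^i}{i!}.$$
This proves the limit of $\hat\tau$.

*The numerator.* Since $g(X,Y)\to e^{-\theta}$ in $L^2$, we have $\tau(k)\to1-e^{-\theta}$ and $\|k\|_{L^2}\to0$. Over the pooled sample $\{Z_i\}$, write
$$V=\sum_{i,i'}w_iw_{i'}k(Z_i,Z_{i'}),$$
where the weights are deterministic, $\sum_iw_i^2=1$ and $\max_iw_i^2\le1/N$. The diagonal part has mean $\tau(k)$ and variance at most $16/N$. Because $k$ is centered, the off-diagonal part has mean zero and variance at most $2\|k\|_{L^2}^2$. Thus $V\to1-e^{-\theta}$, and the limit of $T$ follows. ∎
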